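# Exact Performance Boundaries for Constrained Model-Based Policy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe reinforcement learning with a learned model needs a guarantee on the true effect of a policy update. Zanger, Daaboul and Zöllner bounded this effect by a model-based surrogate plus a penalty. The penalty is quadratic in the effective horizon $H$ and proportional to the largest temporal difference residual. We determine the exact set of values that the true returns, the model returns and the surrogate can jointly take. This gives the least valid penalty for every discount factor and every pair of total variation radii, and a necessary and sufficient safety test. For Kullback–Leibler radii we reduce $H^2$ to $H^{3/2}$ and, in the leading term, replace the largest residual by its root mean square. The leading constant is optimal. We also determine the least error attainable by any estimator that sees only the model.

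## I. INTRODUCTION

A learning agent that acts in the physical world must often respect cost limits during training. Constrained policy search does so by accepting an update only if a bound on its true cost is within the limit. When the update is computed from a learned model, this bound must cover both the change of policy and the error of the model.

Boundary 4.1 of Zanger et al. [1] is such a bound. Its penalty vanishes when the two policies agree, however poor the model is. The size of the penalty decides which updates can be certified, so it matters how small it can be made.

This work answers that question. Our contributions are:

1. the exact joint range of true returns, model returns and surrogate, from which every valid inequality among them follows;
2. the least penalty under the hypotheses of [1], which for fixed radii grows only linearly in the horizon;
3. a Kullback–Leibler (KL) boundary of lower order in the horizon, with an optimal leading constant;
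4. matching lower bounds for all model-based estimators.

We then derive a safety test and an optimal rollout length, and compare the penalties numerically.

## II. RELATED WORK

Relative performance bounds go back to Kakade and Langford [2], Schulman et al. [3] and Achiam et al. [4]. For an exact model, the inequality in our Boundary 2 reduces to the coupling estimate of [2], [3]. Li et al. [5] obtain the horizon exponent $3/2$ without model error by applying Pinsker's inequality after the chain rule. Boundary 3 builds on that idea. Variance arguments for a single policy are well established [6], [7].

Metelli et al. [8], Janner et al. [9] and Xu et al. [10] bound simultaneous changes of policy and dynamics. Lobel and Parr [11] give a tight simulation lemma for one policy by tracking overlap. More recently, Zhu et al. [12] certify comparisons by adding single-policy error bounds, and Ariq and Ahmad [13] express the ranking error through occupancy-weighted residuals. For one given model, finding the worst-case return difference is NP-hard [14]. To our knowledge, neither the joint range nor the optimal penalties for the comparison in [1] were known.

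Our reduction to one dominating pair of distributions uses Blackwell's comparison of experiments [15], in the manner of the composition theorem of Kairouz, Oh and Viswanath [16].

## III. PRELIMINARIES

An *instance* consists of finite sets $\mathcal S,\mathcal A$, a start distribution, a real reward $r(s,a,s')$, true dynamics $P$, model dynamics $P_m$, and stationary policies $\pi,\pi'$. We fix $\gamma\in(0,1)$ and put $H=1/(1-\gamma)$. Every statement also applies to a cost $c$ in place of $r$.

Expected discounted returns are denoted by $J$, and $\Delta J=J(\pi')-J(\pi)$. A subscript $m$ marks quantities under the model, including the value $V_m^\pi$, the advantage $A_m^\pi$ and the normalized discounted state distribution $d_m^\pi$. Define

$$
\begin{aligned}
\delta(s,a,s')&=r(s,a,s')+\gamma V_m^\pi(s')-V_m^\pi(s), & \delta^{\max}&=\max|\delta|,\\
L&=\mathbb E_{s\sim d_m^\pi,\,a\sim\pi'}[A_m^\pi(s,a)], & \sigma^2&=\mathbb E_{s\sim d_m^\pi,\,a\sim\pi,\,s'\sim P_m}[\delta^2].
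\end{aligned}
$$

The surrogate $L$ equals the importance-weighted term of [1] whenever $\pi'\ll\pi$.

Let $p,q\in[0,1]$ bound $D_{TV}(\pi'\|\pi)$ and $D_{TV}(P\|P_m)$ at all states and actions. These radii are called $\epsilon_\pi,\epsilon_m$ in [1]. Write $\bar p=1-p$ and $\bar q=1-q$. After regrouping, Boundary 4.1 of [1] reads

$$
|\Delta J-HL|\le 4H\delta^{\max}\epsilon,\qquad
\epsilon=\frac{p(q+\gamma p)}{1-\gamma}+\frac{\gamma pq}{1-\gamma}. \tag{1}
$$

We follow the conventions of the proof in [1]. Its printed statement omits the factor $\gamma$ in $\delta$ and the factor $1/2$ in one total variation distance.

Similarly, let $\kappa_\pi,\kappa_m<\infty$ bound $D_{KL}(\pi'\|\pi)$ and $D_{KL}(P\|P_m)$ everywhere, and put $\kappa=\kappa_\pi+\kappa_m$. Pinsker's inequality, as used in [1], turns (1) into

$$
|\Delta J-HL|\le 2H^2\delta^{\max}\big(\gamma\kappa_\pi+(1+\gamma)\sqrt{\kappa_\pi\kappa_m}\big). \tag{2}
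$$

## IV. OPTIMAL GUARANTEES UNDER MODEL UNCERTAINTY

### A. Performance Boundaries

We study all returns at once through the vector

$$
\mathbf J=\big(J(\pi')-J_m(\pi),\ \ J(\pi)-J_m(\pi),\ \ \Delta J_m,\ \ HL\big).
$$

A *template* is a pair of distributions on a finite set of labels. An instance is *dominated* by templates $(\alpha,\alpha')$ and $(\beta,\beta')$ if there are probability kernels $K(a|s,i)$ and $K'(s'|s,a,j)$ with

$$
\pi=\sum_i\alpha_iK,\qquad \pi'=\sum_i\alpha'_iK,\qquad P_m=\sum_j\beta_jK',\qquad P=\sum_j\beta'_jK'.
$$

Appendix A shows that the hypotheses of (1) are equivalent to domination by the following templates on the labels $(0,-,+)$:

$$
\alpha=(\bar p,p,0),\quad \alpha'=(\bar p,0,p),\quad \beta=(\bar q,q,0),\quad \beta'=(\bar q,0,q). \tag{3}
$$

For general templates, put $m^{00}=\alpha\otimes\beta$, $m^{10}=\alpha'\otimes\beta$, $m^{01}=\alpha\otimes\beta'$ and $m^{11}=\alpha'\otimes\beta'$. Extend these as products to strings $\omega$ of label pairs. Let $\mathcal D$ be the polytope of functions $D$ on label pairs with $|D|\le1$ and $\langle m^{00},D\rangle=0$. For $\theta=(x,y,z,w)\in\mathbb R^4$, define

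$$
\begin{aligned}
N(x,y,z)&=\max_{D\in\mathcal D}\langle xm^{11}+ym^{01}+zm^{10},D\rangle,\\
h_t(\theta)&=\sum_{|\omega|=t}N\big(xm^{11}(\omega),\ ym^{01}(\omega),\ zm^{10}(\omega)+wm^{00}(\omega)\big),\\
h(\theta)&=\sum_{t\ge0}\gamma^th_t(\theta),\qquad
\mathcal K=\{\mathbf k:\langle\theta,\mathbf k\rangle\le h(\theta)\text{ for all }\theta\}.
\end{aligned}
$$

**Boundary 1 (exact range).** *Every dominated instance satisfies $\mathbf J\in\delta^{\max}\mathcal K$. The vectors $\mathbf J$ of dominated instances with $\delta^{\max}\le1$ are dense in $\mathcal K$.*

*For the templates (3), $\mathcal K$ is a polytope. Each of its points is attained with $\delta^{\max}\le1$ by choosing the rewards of one fixed system with 27 states and 3 actions. With $u=\bar p^{\,t}$ and $v=\bar q^{\,t}$,*

$$
\begin{aligned}
h_t(\theta)={}&uv\,N(x,y,z+w)+(1-u)v\,[N(x,0,z)+N(0,y,w)]\\
&+u(1-v)\,[N(x,y,0)+N(0,0,z+w)]\\
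&+(1-u)(1-v)\,[N(x,0,0)+N(0,y,0)+N(0,0,z)+N(0,0,w)],
\end{aligned} \tag{4}
$$

$$
\begin{aligned}
N(x,y,z)={}&p\bar q|x+z|+\bar pq|x+y|+pq(|x|+|y|+|z|)\\
&+\min_{\lambda\in\mathbb R}\big\{\bar p\bar q|x+y+z-\lambda|+p\bar q|y-\lambda|+\bar pq|z-\lambda|+pq|\lambda|\big\}.
\end{aligned} \tag{5}
$$

*Proof.* See Appendix A.2.

The direction $\theta=(1,-1,0,-1)$ gives the optimal form of (1).

**Boundary 2 (least penalty).** *For all $\gamma,p,q$, the least constant $C$ for which $|\Delta J-HL|\le C\delta^{\max}$ always holds is $h(1,-1,0,-1)$. In closed form,*

$$
|\Delta J-HL|\le4H\delta^{\max}\epsilon^\star,\qquad
\epsilon^\star=\frac{p(q+\gamma p\bar q)}{1-\gamma\bar p\bar q}+\frac{\gamma pq(1-p/2)}{1-\gamma\bar p}. \tag{6}
$$

*If $\bar p\bar q\ge1/2$, then $4H\epsilon^\star$ equals this least constant.*

*Proof.* See Appendix A.3.

*a) Implications of Boundaries 1 and 2.* We have $\epsilon^\star<\epsilon$ whenever $p>0$. Moreover $\epsilon^\star\le p+q$, while $\epsilon$ diverges as $\gamma\to1$. When $p,q\ll1-\gamma$, the ratio $\epsilon^\star/\epsilon$ is close to one. A substantial gain in that regime therefore needs more than total variation. The KL radii supply it.

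**Boundary 3 (KL radii).** *Put*

$$
\hat\sigma=\min\Big\{\sqrt2\,\delta^{\max},\ \ \sigma+\delta^{\max}\sqrt{5H\kappa}\Big\}.
$$

*Every instance satisfies*

$$
|\Delta J-HL|\le2H^{3/2}\hat\sigma\sqrt{\gamma\kappa_\pi^2+(1+\gamma)\kappa_\pi\kappa_m}, \tag{7}
$$

$$
|\Delta J-\Delta J_m|\le2H^{3/2}\hat\sigma\sqrt{(1+\gamma)\kappa_\pi\kappa_m}. \tag{8}
$$

*Fix $\gamma$ and $\eta>0$. For all sufficiently small $\kappa_\pi,\kappa_m>0$, in any ratio, there is an instance in which the left side of (7) exceeds $1-\eta$ times the right side.*

*Proof.* See Appendices A.4 and A.5.

*b) Implications of Boundary 3.* Suppose an update has surrogate gain $L=g_0\delta^{\max}\sqrt{\kappa_\pi}>0$. Then (7) certifies improvement once $\kappa<g_0^2(1-\gamma)/16$. Inequality (2) can do so only if $\kappa_m<g_0^2(1-\gamma)^2/4$. The tolerated model error thus gains a factor of order $H$.

The quantity $\sigma^2$ is the mean squared residual on model rollouts. For rewards in $[0,1]$ it is at most $H/2$, although $\delta^{\max}$ can be of order $H$. If also $\kappa\le H^{-2}$, then $\hat\sigma\le3\sqrt H$. In this range the worst-case horizon factor falls from $H^3$ in (2) to $H^2$ in (7).

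One might hope to do better with another surrogate. Call an *estimator* any function of the radii and of all the data of an instance except $P$.

**Boundary 4 (all estimators).**

*(i) Let $\bar p(1-2q)\ge1/2$. The least $R$ for which some estimator always satisfies $|\Delta J-\hat\Delta|\le R\delta^{\max}$ is*

$$
R=\sum_{t\ge0}\gamma^t\big[4q(1-u)+2p(1-\tilde v)+4pq\,u\tilde v-2pq(1-u)(1-\tilde v)\big], \tag{9}
$$

*where $u=\bar p^{\,t}$ and $\tilde v=(1-2q)^t$.*

*(ii) Fix $\gamma$ and $\eta>0$. For all sufficiently small $\kappa_\pi,\kappa_m>0$, every estimator errs on some instance by more than $1-\eta$ times the right side of (8).*

*Proof.* See Appendices A.5 and A.6.

As $p,q\to0$, we have $R\sim4(1+\gamma)H^2pq$. Hence the $p^2$ term of (1) can be removed, while no estimator improves the leading constant of its $pq$ term.

### B. Practical Consequences

*a) Safety test.* Form $\mathbf J$ for a cost function $c$. Boundary 1 with the templates (3) gives

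$$
J_c(\pi')\le J_{m,c}(\pi)+\min_{y,z,w}\big\{\delta_c^{\max}h(1,y,z,w)-y\mathbf J_2-z\mathbf J_3-w\mathbf J_4\big\}. \tag{10}
$$

This is a linear program of constant size. If a coordinate is unknown, its coefficient is set to zero. The choice $(y,z,w)=(-1,0,-1)$ already improves the test in [1].

By linear programming duality, the minimum is the largest first coordinate of a point of $\delta_c^{\max}\mathcal K$ with the given other coordinates. Boundary 1 realizes that point. Adding a constant to the cost then matches $J_{m,c}(\pi)$ without changing $\mathbf J$ or $\delta$. So the given returns, surrogate, radii and residual bound imply $J_c(\pi')\le d_c$ *if and only if* the right side of (10) is at most $d_c$.

*b) Rollout horizons.* Write $HL=\sum_t\gamma^t\ell_t$, where $\ell_t$ is the mean of $\sum_a\pi'(a|s_t)A_m^\pi(s_t,a)$ at step $t$ of a model rollout of $\pi$. Consider weights $w_t\in[0,1]$, and let $\bar p\bar q\ge1/2$. Appendix A.3 shows that the worst-case error of $\sum_t\gamma^tw_t\ell_t$, per unit of $\delta^{\max}$, is exactly

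$$
\sum_{t\ge0}\gamma^t\Big[2p+2pw_t\big(1-2\bar p^{\,t}\bar q^{\,t+1}\big)+2q(2-p)(1-\bar p^{\,t})\Big]. \tag{11}
$$

An optimal weighting is therefore a hard cutoff, which keeps step $t$ exactly when

$$
t\ln(1/\bar p)+(t+1)\ln(1/\bar q)\le\ln2 .
$$

Zanger et al. stop rollouts at a tuned level of accumulated model uncertainty. For exact model advantages, (11) derives a rule of this kind, fixes its threshold, and shows that policy change should be accumulated as well.

## V. EVALUATION OF THE PENALTIES

The table lists the penalties per unit of $\delta^{\max}$ at $\gamma=0.99$. We take $\kappa_m=\kappa_\pi$, $p=q=\sqrt{\kappa_\pi/2}$ and the conservative value $\hat\sigma=\sqrt2\,\delta^{\max}$. The last row uses the trust-region radius of [1].

| $\kappa_\pi$ | Boundary 4.1 of [1] | Boundary 2 | Boundary 3 |
|---|---|---|---|
| $2\cdot10^{-6}$ | 0.119 | 0.102 | 0.0098 |
| $2\cdot10^{-4}$ | 11.9 | 4.65 | 0.98 |
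| $10^{-2}$ | 596 | 50.3 | 48.8 |

These are values of the formulas, and no learning experiments were run.

## VI. CONCLUSION

Under the hypotheses of [1], the attainable returns and surrogate values form an explicit polytope. This determines the optimal penalty and the optimal safety test. Under KL radii the penalty has order $H^{3/2}$, and its leading term depends on the root mean square residual.

Two limits remain. Like Boundary 4.1 of [1], our results require the divergences to be bounded at every state. Also, the KL constants are proved optimal only as the radii tend to zero.

## APPENDIX A: PROOFS OF THE BOUNDARIES

### 1) Preliminaries

The superscripts $00,10,01,11$ refer to $(\pi,P_m)$, $(\pi',P_m)$, $(\pi,P)$ and $(\pi',P)$. Let $\delta_t=\delta(s_t,a_t,s_{t+1})$ and $A=A_m^\pi$. The Bellman equation gives

$$
\sum_{s'}P_m(s'|s,a)\delta(s,a,s')=A(s,a),\qquad \sum_a\pi(a|s)A(s,a)=0. \tag{12}
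$$

Along any trajectory, the discounted return telescopes to $V_m^\pi(s_0)+\sum_t\gamma^t\delta_t$. Hence

$$
\mathbf J=\sum_t\gamma^t\big(\mathbb E^{11}\delta_t,\ \mathbb E^{01}\delta_t,\ \mathbb E^{10}\delta_t,\ \ell_t\big). \tag{13}
$$

Here $\ell_t$ is the mean of $\delta_t$ when the steps before $t$ follow $00$ and step $t$ follows $10$.

In all our examples, the one-step reward has mean zero under $00$ at every state. Then $V_m^\pi=0$ and $\delta=r$. Unspecified rewards are zero.

### 2) Proof of Boundary 1

*Inclusion.* Generate a trajectory by feeding one label pair per step to $K$ and $K'$. Independent labels from any of the four measures $m^{00},\dots,m^{11}$ produce the corresponding trajectory law.

For $|\omega|=t$, let $D_\omega(i,j)$ be the mean of $\delta_t$ when the labels are $\omega$ followed by $(i,j)$. This function does not depend on how labels are drawn, and $|D_\omega|\le\delta^{\max}$. The law of $s_t$ depends only on $\omega$, so (12) gives $\langle m^{00},D_\omega\rangle=0$. Thus $D_\omega\in\delta^{\max}\mathcal D$. By (13),

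$$
\langle\theta,\mathbf J\rangle=\sum_t\gamma^t\sum_{|\omega|=t}\Big\langle xm^{11}(\omega)m^{11}+ym^{01}(\omega)m^{01}+\big(zm^{10}(\omega)+wm^{00}(\omega)\big)m^{10},\ D_\omega\Big\rangle. \tag{14}
$$

By the definition of $N$, this is at most $\delta^{\max}h(\theta)$.

*Density.* Consider the *tree instance* of depth $T$. Its states are the strings of length at most $T$, and it starts at the empty string. Its actions are the policy labels, with $\pi=\alpha$ and $\pi'=\alpha'$. At a string $\omega$ of length below $T$, action $i$ appends $(i,j)$, where $j\sim\beta$ in the model and $j\sim\beta'$ in truth. The reward is $D_\omega(i,j)$ for a freely chosen $D_\omega\in\mathcal D$. Strings of length $T$ are absorbing.

This instance is dominated and has $\delta^{\max}\le1$. Since $\mathbf J$ is linear in the rewards, it ranges over a compact convex set. By (14), that set has support function $\sum_{t<T}\gamma^th_t$. As $0\le h_t(\theta)\le\|\theta\|_1$, these sets converge to $\mathcal K$ in Hausdorff distance.

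*Total variation.* Suppose $D_{TV}(\pi'\|\pi)\le p$ at a state. Choose a nonnegative measure $\rho\le\min(\pi,\pi')$ of mass $\bar p$, and set

$$
K(\cdot|0)=\rho/\bar p,\qquad K(\cdot|-)=(\pi-\rho)/p,\qquad K(\cdot|+)=(\pi'-\rho)/p .
$$

A kernel with zero denominator may be chosen arbitrarily. The same construction applies to $(P_m,P)$, so (3) dominates the instance. Conversely, domination implies the radii $p,q$ by data processing.

Linear programming duality gives

$$
N(x,y,z)=\min_\lambda\|xm^{11}+ym^{01}+zm^{10}-\lambda m^{00}\|_1 .
$$

Writing out the nine entries yields (5).

A string with positive probability under one of the four laws contains at most one kind of nonzero policy label and at most one kind of nonzero dynamics label. Record these kinds as its *class* $(f,f')\in\{0,-,+\}^2$. Every law that can produce the string gives it the same probability $n(\omega)$. The argument of $N$ in $h_t$ is $n(\omega)$ times the following vector:

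| | $f'=0$ | $f'=+$ | $f'=-$ |
|---|---|---|---|
| $f=0$ | $(x,y,z+w)$ | $(x,y,0)$ | $(0,0,z+w)$ |
| $f=+$ | $(x,0,z)$ | $(x,0,0)$ | $(0,0,z)$ |
| $f=-$ | $(0,y,w)$ | $(0,y,0)$ | $(0,0,w)$ |

The sum of $n(\omega)$ over a class is a product of two factors. The first is $u$ if $f=0$ and $1-u$ otherwise. The second is $v$ if $f'=0$ and $1-v$ otherwise. Homogeneity of $N$ gives (4).

*Attainment.* The table does not depend on $t$, so one maximizer $D_{f,f'}\in\mathcal D$ serves all strings of a class. Replace the tree by the 27 states that store the first nonzero policy label, the first nonzero dynamics label, and the latest dynamics label. All three start at $0$. The reward $D_{f,f'}(i,j)$ is then a function of $(s,a,s')$. The linear image of $\mathcal D^9$ under $\mathbf J$ is a polytope with support function $h$, so it equals $\mathcal K$. ∎

Mixing both policies with a vanishing amount of the uniform policy shows, by continuity, that the resulting constants remain optimal among policies of full support.

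### 3) Proof of Boundary 2 and of (11)

The first claim follows from Boundary 1 and $h(-\theta)=h(\theta)$. Choosing $\lambda=x+y+z$ in (5) gives

$$
N\le\bar N:=2p\bar q|x+z|+2\bar pq|x+y|+pq\big(|x|+|y|+|z|+|x+y+z|\big).
$$

The four weights in the minimum in (5) sum to one. If $\bar p\bar q\ge1/2$, this $\lambda$ is a weighted median, so $N=\bar N$. For $w\in[0,1]$,

$$
\begin{aligned}
\bar N(1,-1,-w)&=2p(1+w-2\bar qw), & \bar N(1,0,0)&=2(p+q-pq),\\
\bar N(0,-1,-w)&=2q+2pw, & \bar N(1,-1,0)&=2p,\\
\bar N(0,-1,0)&=2q, & \bar N(0,0,-w)&=2pw.
\end{aligned}
$$

Substitution in (4) yields

$$
\begin{aligned}
h_t(1,-1,0,-w)&\le2p\,uv(1+w-2\bar qw)+2p\,u(1-v)(1+w)\\
&\qquad+(1-u)\big[2p(1+w)+2q(2-p)\big]\\
&=2p+2pw(1-2\bar q\,uv)+2q(2-p)(1-u),
\end{aligned}
$$

with equality if $\bar p\bar q\ge1/2$.

Identity (14) and the tree instance treat each time separately. They therefore also apply when $w$ depends on $t$, which proves (11). For $w=1$, each term is at most $4(p+q)$, and the discounted sum is

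$$
4p\Big(H-\frac{\bar q}{1-\gamma\bar p\bar q}\Big)+2q(2-p)\Big(H-\frac1{1-\gamma\bar p}\Big)=4H\epsilon^\star. \qquad∎
$$

### 4) Proof of (7) and (8)

Write $\|f\|_\nu^2=\mathbb E_\nu f^2$ and $[\nu',\nu]=(\nu'+2\nu)/3$. We use two classical estimates. The first comes from Kemperman's proof of Pinsker's inequality [17].

**Lemma 1.** *If $D_{KL}(\nu'\|\nu)\le k$, then*

$$
|\langle\nu'-\nu,f\rangle|\le\sqrt{2k}\,\|f\|_{[\nu',\nu]},\qquad
\|f\|_{\nu'}\le\|f\|_\nu+\sqrt k\,\|f\|_\infty .
$$

*Proof.* The function $\frac23(x+2)(x\ln x-x+1)-(x-1)^2$ and its derivative vanish at $1$. Its second derivative is $\frac43(\ln x+1/x-1)\ge0$, so the function is nonnegative. Apply this at $x=\nu'/\nu$ and use Cauchy–Schwarz to get the first estimate. The second follows from the triangle inequality for $\|f\sqrt{\nu'}\|_2$ and from $\|\sqrt{\nu'}-\sqrt\nu\|_2^2\le D_{KL}(\nu'\|\nu)$. ∎

Fix $t$, and let $\nu^{00},\dots,\nu^{11}$ be the four laws of $s_t$. Define

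$$
g(s)=\sum_a(\pi'-\pi)(a|s)A(s,a),\qquad e(s,a)=\sum_{s'}(P-P_m)(s'|s,a)\,\delta(s,a,s').
$$

For (7), put $\nu^*=\nu^{00}$ and $k=\kappa$. For (8), put $\nu^*=\nu^{10}$ and $k=\kappa_m$. By (12) and (13), the error in either case is $\sum_t\gamma^tE_t$, where

$$
E_t=\langle\nu^{11}-\nu^*,g\rangle+\langle\nu^{11}\otimes\pi'-\nu^{01}\otimes\pi,\ e\rangle .
$$

The chain rule and data processing bound the KL divergences of these two pairs by $tk$ and $(t+1)\kappa_\pi$. Set

$$
\lambda_1=[\nu^{11},\nu^*]\otimes[\pi',\pi],\qquad
\lambda_2=[\nu^{11}\otimes\pi',\ \nu^{01}\otimes\pi]\otimes[P,P_m].
$$

Apply the first estimate of Lemma 1 to each term of $E_t$, and then again inside $g$ and $e$. In $e$ we may replace $\delta$ by $\delta-A$. This gives

$$
|E_t|\le2\sqrt{tk\kappa_\pi}\,M_1+2\sqrt{(t+1)\kappa_\pi\kappa_m}\,M_2, \tag{15}
$$

where $M_1=\|A\|_{\lambda_1}\le\delta^{\max}$ and $M_2=\min\{\delta^{\max},\|\delta-A\|_{\lambda_2}\}$.

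The two terms draw on a single variance. Let $\lambda_0=\nu^{00}\otimes\pi\otimes P_m$ and $\sigma_t=\|\delta\|_{\lambda_0}$. By (12),

$$
\|A\|_{\lambda_0}^2+\|\delta-A\|_{\lambda_0}^2=\sigma_t^2 .
$$

Each of the four state laws has KL divergence at most $t\kappa$ from $\nu^{00}$. By convexity and the chain rule, both $D_{KL}(\lambda_1\|\nu^{00}\otimes\pi)$ and $D_{KL}(\lambda_2\|\lambda_0)$ are at most $(t+1)\kappa$. Now use the second estimate of Lemma 1, with $|A|\le\delta^{\max}$ and $|\delta-A|\le2\delta^{\max}$. The triangle inequality in $\mathbb R^2$ gives

$$
B_t:=\sqrt{M_1^2+M_2^2}\le\min\Big\{\sqrt2\,\delta^{\max},\ \sigma_t+\delta^{\max}\sqrt{5(t+1)\kappa}\Big\}.
$$

By (15) and Cauchy–Schwarz, $|E_t|\le2B_t\sqrt{\kappa_\pi(tk+(t+1)\kappa_m)}$.

Let $\tau$ take the value $t$ with probability $(1-\gamma)\gamma^t$. Then $\mathbb E\tau=\gamma H$, $\mathbb E(\tau+1)=H$ and $\mathbb E\sigma_\tau^2=\sigma^2$. Minkowski's inequality gives $(\mathbb EB_\tau^2)^{1/2}\le\hat\sigma$. Therefore

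$$
\sum_t\gamma^t|E_t|=H\,\mathbb E|E_\tau|\le2H^{3/2}\hat\sigma\sqrt{\kappa_\pi(\gamma k+\kappa_m)} .
$$

The two choices of $k$ give (7) and (8). ∎

*Rewards in $[0,1]$.* In this case $\delta^{\max}\le H$. Under $00$ the residuals are martingale differences, and the return from time $n$ lies in $[0,H]$. Hence $\sum_{t\ge n}\gamma^{2(t-n)}\sigma_t^2\le H^2/4$. Add these inequalities with weight $1$ for $n=0$ and weight $(1-\gamma)\gamma^n$ for $n\ge1$. The result is $\sum_t\gamma^t\sigma_t^2\le(1+\gamma)H^2/4$, so $\sigma^2\le H/2$.

### 5) Sharpness in Boundary 3, and proof of Boundary 4(ii)

Use the tree instance of depth $T$ with action labels $\xi_t\in\{\pm1\}$ and dynamics labels $\zeta_t\in\{\pm1\}$. Both are uniform under $(\pi,P_m)$. Under $\pi'$, $\xi_t$ has mean $b_\pi>0$. Under the two true kernels $P^\pm$, $\zeta_t$ has mean $\pm b_m$. Choose the means so that the KL divergences equal $\kappa_\pi$ and $\kappa_m$. Then $b_\pi^2\sim2\kappa_\pi$ and $b_m^2\sim2\kappa_m$ as the radii vanish.

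Put $X_t=\sum_{n<t}\xi_n$ and $Y_t=\sum_{n<t}\zeta_n$. For $\iota\in\{0,1\}$ and $t<T$, use the reward

$$
r_t=\iota\,b_\pi^2X_t\xi_t+b_\pi b_m\,(Y_t\xi_t+X_t\zeta_t+\xi_t\zeta_t).
$$

Under $00$ it has conditional mean zero, and its monomials are orthogonal. Hence $\sigma^2=S/H$, where

$$
S=\sum_{t<T}\gamma^t\big(\iota\,t\,b_\pi^4+(2t+1)b_\pi^2b_m^2\big).
$$

Each $r_t$ has at most $3T$ monomials, so $(\delta^{\max})^2\le3T\gamma^{-T}S$. For fixed $T$, it follows that $\hat\sigma/\sigma\to1$ as $\kappa\to0$.

Every monomial contains some $\xi_n$, so $J(\pi)=0$. Every monomial of $r_t$ also contains a sign other than $\xi_t$, so $L=0$. By independence of the signs:

- for $\iota=1$ and $P=P^+$, we have $\Delta J-HL=S$;
- for $\iota=0$ and $P=P^\pm$, we have $\Delta J=\pm S$, so any estimator errs by at least $S$ under one of the two kernels.

Finally, $S=\sigma\sqrt{HS}$. As $T\to\infty$, the ratio of $HS$ to

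$$
H^3\big(\iota\gamma b_\pi^4+(1+\gamma)b_\pi^2b_m^2\big)
$$

tends to one, uniformly in $b_\pi,b_m$. Choosing first $T$ large and then $\kappa$ small proves both claims. ∎

### 6) Proof of Boundary 4(i)

*Upper bound.* Fix the model. The case $\delta^{\max}=0$ is trivial, so scale to $\delta^{\max}=1$. Let $P$ and $\tilde P$ both be within $q$ of $P_m$, and hence within $2q$ of each other. Apply the label construction of A.2 to the pair $(\tilde P,P)$ with radius $2q$.

Given a string, the law of $s_t$ is common to the four combinations of policy and kernel. The string contributes to $\Delta J_P-\Delta J_{\tilde P}$ through the signed sum of the one-step means of $\delta$ under those combinations that can produce it. These sums satisfy the following bounds at every state.

| Nonzero labels seen | Weight of each class | Bound for each class |
|---|---|---|
| none | $u\tilde v$ | $8pq$ |
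| policy only | $(1-u)\tilde v$ | $4q,\ 4q$ |
| dynamics only | $u(1-\tilde v)$ | $2p,\ 2p$ |
| both | $(1-u)(1-\tilde v)$ | $2q,\ 2q,\ 2(1-\bar p\bar q),\ 2(1-\bar p\bar q)$ |

The first three rows follow from $\|\pi'-\pi\|_1\le2p$ and $\|P-\tilde P\|_1\le4q$. In the last row, subtract the mean under $\pi\otimes P_m$, which is zero. The one-step law overlaps $\pi\otimes P_m$ in mass at least $\bar q$ under $\pi$, and at least $\bar p\bar q$ under $\pi'$.

The weighted total is twice the bracket in (9). Thus $|\Delta J_P-\Delta J_{\tilde P}|\le2R$. The midpoint of the range of $\Delta J$ over all admissible $P$ is an estimator with error at most $R$.

*Lower bound.* Use the tree instance with the policy templates (3) and five dynamics labels $0,\dots,4$. Their laws under $P_m$, $P$ and $\tilde P$ are

$$
(1-2q,q,q,0,0),\qquad(1-2q,q,0,q,0),\qquad(1-2q,0,q,0,q).
$$

Both true kernels are within $q$ of the model, and they overlap only at label $0$. The classes therefore have the tabulated weights.

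In each class, the signed sum equals $\langle\varphi,D_\omega\rangle$ for a signed measure $\varphi$ on label pairs. In the last row we again subtract the model law. In every class, $\varphi(0,0)=0$ and $\|\varphi\|_1$ equals the tabulated bound.

Set $D_\omega=\operatorname{sign}\varphi$ away from $(0,0)$. The pair $(0,0)$ has model probability $\bar p(1-2q)\ge1/2$, so $D_\omega(0,0)\in[-1,1]$ can be chosen to make the model mean zero. All bounds are then attained simultaneously, and $\Delta J_P-\Delta J_{\tilde P}\to2R$ as $T\to\infty$. An estimator returns the same value for both kernels, so its worst-case error is at least $R$. ∎
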